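# Square-Root Expansion Policy Optimization: The Exact Rate and Threshold of Higher-Order Surrogates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a surrogate objective of order $K$ can approximate the reinforcement learning objective on a trust region. For Hellinger trust regions of every radius, and for every discount factor or horizon, we find the minimax error up to a factor polynomial in $K$. The lower bound covers all surrogates of order $K$, including nonlinear ones built with full knowledge of the environment. The upper bound comes from expanding the square roots of the importance ratios, and this expansion converges for every pair of policies. We also show that the number of ratios an off-policy correction must multiply has a sharp threshold, which for small policy changes is one ratio per nat of KL divergence between trajectory distributions. Finally, the expansion gives a variant of $Q(\lambda)$ that converges however far the target policy is from the behavior policy.

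## 1. Introduction

Policy optimization methods collect data with a behavior policy $\mu$ and then improve a surrogate for the value $J(\pi)$ of a new policy. The standard surrogate corrects for the change of policy at one time step (Kakade and Langford, 2002; Schulman et al., 2015; 2017). Importance sampling corrects for it at all time steps. Tang, Valko and Munos (2020) connected the two by a Taylor series whose $K$-th term corrects at $K$ steps. They also identified its partial sums with iterates of the off-policy operator $Q(\lambda)$ at $\lambda=1$.

Their guarantee requires $\|\pi-\mu\|_1<(1-\gamma)/\gamma$, and some such restriction is unavoidable for their series. Consider a single state where the agent either stays and earns $1$, or leaves for good and earns nothing. If it stays with probability $p$, the value of staying is $1/(1-\gamma p)$. The Taylor series around $p=q$ diverges once $\gamma|p-q|>1-\gamma q$, which is a tiny change when $\gamma$ and $q$ are close to $1$.

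This leaves two questions. Is the small trust region a limitation of order-$K$ corrections, or only of this series? And, as Tang et al. ask, how many orders should one take?

We answer both. Let $h$ bound $1-\big(\sum_a\sqrt{\pi(a|x)\mu(a|x)}\big)^2$ at every state. When $\gamma(1-h)\ge1/2$, the smallest worst-case error of any surrogate of order $K$ is

$$\Big(\frac{\gamma h}{1-\gamma+\gamma h}\Big)^{(K+1)/2},$$

up to a factor polynomial in $K$ and independent of everything else. We obtain the rate for all other $(\gamma,h)$ as well, and it is always below $1$. With a finite horizon $H$ and $h<1/2$, the error starts to fall exponentially at $K=2Hh$.

Section 2 introduces the expansion. Section 3 shows that it is optimal and locates the threshold. Section 4 turns it into an off-policy evaluation operator, and Section 5 discusses earlier work. The proofs are in the appendices.

## 2. Square-root expansion for reinforcement learning

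Consider a Markov decision process (MDP) with finite state space $\mathcal X$ and finite action space $\mathcal A$. Assume $\mu(a|x)>0$ everywhere. Write $\rho_t=\pi(a_t|x_t)/\mu(a_t|x_t)$ and $W_n=\rho_1\cdots\rho_n$. We study two objectives.

- **Discounted.** Rewards satisfy $|r_t|\le1$, the pair $(x_0,a_0)$ is fixed, $\gamma\in(0,1)$, and
$$J(\pi)=(1-\gamma)Q^\pi(x_0,a_0)=(1-\gamma)\sum_{n\ge0}\gamma^n\,\mathbb E_\mu[W_nr_n].$$
- **Episodic.** The agent takes actions $a_1,\dots,a_H$, the total reward $G$ always lies in $[-1,1]$, and $J(\pi)=\mathbb E_\pi[G]=\mathbb E_\mu[W_HG]$.

### 2.1 Trust regions and orders

For distributions $p,q$ on $\mathcal A$, let $h(p,q)=1-\big(\sum_a\sqrt{p_aq_a}\big)^2$. For $h\in(0,1)$, the trust region is the Hellinger ball

$$\mathcal B_h=\{\pi:\ h(\pi(\cdot|x),\mu(\cdot|x))\le h\ \text{ for all }x\}.$$

Every policy belongs to some $\mathcal B_h$. Standard inequalities give
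$$\tfrac14\|p-q\|_1^2\le h(p,q)\le\min\{\|p-q\|_1,\ \mathrm{KL}(p\|q)\}.$$

**Definition 1.** A function $S:\mathcal B_h\to\mathbb R$ is a *surrogate of order $K$* if
$$S(\pi)=\sum_{T\subseteq\mathcal X,\ |T|\le K}g_T\big((\pi(\cdot|x))_{x\in T}\big)$$
for some functions $g_T$.

The functions $g_T$ are arbitrary and may depend on the whole MDP. The expected TRPO objective and the expected clipped PPO objective have order $1$. The $K$-th order expansion of Tang et al. has order $K$. So does any objective that combines at most $K$ ratios per term, with any clipping and any critic that does not depend on $\pi$.

Our object of study is the minimax error

$$\mathcal E_K=\sup_{\text{MDP},\ \mu}\ \ \inf_{S\text{ of order }K}\ \ \sup_{\pi\in\mathcal B_h}|J(\pi)-S(\pi)|.$$

We write $\mathcal E_K^{\rm disc}(\gamma,h)$ and $\mathcal E_K^{\rm ep}(H,h)$ in the two settings.

### 2.2 Expansion of the importance weights

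Put $c=\sqrt{1-h}$ and $\xi_t=\sqrt{\rho_t}-c$. Define coefficients $C_{n,j}$ by

$$\prod_{t=1}^n(c+z\xi_t)^2=\sum_{j\ge0}C_{n,j}z^j. \tag{1}$$

At $z=1$ the product equals $W_n$. The first coefficients are

$$C_{n,0}=c^{2n},\qquad C_{n,1}=2c^{2n-1}\sum_t\xi_t,\qquad C_{n,2}=c^{2n-2}\Big(\sum_t\xi_t^2+4\sum_{t<t'}\xi_t\xi_{t'}\Big).$$

Each monomial of $C_{n,j}$ involves at most $j$ time steps. For a damping parameter $s\ge1$, define the order-$K$ weight

$$w_{n,K}=\sum_{j=0}^K\big(1-s^{-2(K+1-j)}\big)\,C_{n,j}. \tag{2}$$

The weights for all $n\le H$ can be computed along a trajectory in $O(HK)$ operations.

**Theorem 1.** (proved in Appendix A) *For every MDP, every $\pi\in\mathcal B_h$, all $n,K\ge0$ and every $s\ge1$,*
$$\mathbb E_\mu|W_n-w_{n,K}|\le s^{-(K+1)}(1-h+hs^2)^n.$$

**Intuition.** Rewards are bounded, so the bias of a weight is governed by its $L^1$ error. Orthogonal expansions, however, control $L^2$ errors, and $W_n$ can be very large in $L^2$. Its square root always has $L^2$ norm one.

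Suppose the constraint defining $\mathcal B_h$ is tight at every state. Then the $\xi_t$ are martingale differences with variance $h$. The degree-$j$ part of $\sqrt{W_n}=\prod_t(c+\xi_t)$ has squared norm $\binom njh^j(1-h)^{n-j}$. So $\sqrt{W_n}$ is concentrated near degree $nh$, and its square should need degree about $2nh$.

## 3. Square-root expansion for policy optimization

### 3.1 The optimal error at every order

For real $n\ge k>0$, define

$$\Lambda(n,k)=\min_{s\ge1}\ s^{-k}(1-h+hs^2)^n=\begin{cases}\exp\!\big(-n\,\mathrm{kl}(\tfrac k{2n}\,\|\,h)\big),&k\ge2nh,\\[2pt]1,&k\le2nh.\end{cases} \tag{3}$$

Here $\mathrm{kl}$ is the KL divergence between Bernoulli distributions. In the first case, the minimizer solves $hs^2/(1-h+hs^2)=k/(2n)$. For integer $n$, $\Lambda(n,k)$ is the Chernoff bound on the probability that a $\mathrm{Binomial}(n,h)$ variable is at least $k/2$.

**Theorem 2.** (proved in Appendix B) *For all $h\in(0,1)$ and $1\le K<H$,*
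$$\frac{\Lambda(H,K+1)}{100\,K^{3/2}}\ \le\ \mathcal E_K^{\rm ep}(H,h)\ \le\ \Lambda(H,K+1).$$

For $K\ge H$ the error is zero. For the discounted objective, define

$$\kappa(\gamma,h)=\begin{cases}\sqrt{\dfrac{\gamma h}{1-\gamma+\gamma h}},&\gamma(1-h)\ge\frac12,\\[8pt]2\gamma\sqrt{h(1-h)},&\gamma(1-h)<\frac12\text{ and }h\le\frac12,\\[3pt]\gamma,&h>\frac12.\end{cases}$$

**Theorem 3.** (proved in Appendix C) *For all $\gamma,h\in(0,1)$ and $K\ge1$,*
$$\frac{\kappa(\gamma,h)^{K+1}}{200\,K^{3/2}}\ \le\ \mathcal E_K^{\rm disc}(\gamma,h)\ \le\ 2(K+1)\,\kappa(\gamma,h)^{K+1}.$$
*In particular, $\lim_{K\to\infty}\mathcal E_K^{\rm disc}(\gamma,h)^{1/K}=\kappa(\gamma,h)<1$.*

Both upper bounds are achieved by reweighting rewards collected under $\mu$, with coefficients that do not depend on the MDP. Both lower bounds hold on deterministic trees with two actions and uniform $\mu$, even if the surrogate is designed for that tree. In the worst case, then, a perfect model and arbitrary nonlinearities gain at most a polynomial factor in $K$.

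For example, take $\gamma=0.99$ and let all ratios lie in the usual PPO range $[0.8,1.2]$. The distance $\|\pi-\mu\|_1$ can be $0.2$, about twenty times the radius $(1-\gamma)/\gamma$. This whole range lies in $\mathcal B_h$ with $h=0.0102$, where $\kappa\approx0.71$.

**Monotonic improvement.** Let $S_K$ be the surrogate behind the upper bound of Theorem 3, and let $\epsilon_K=2(K+1)\kappa^{K+1}$. Then
$$J(\pi)\ge S_K(\pi)-\epsilon_K\qquad\text{for all }\pi\in\mathcal B_h.$$
Any $\pi\in\mathcal B_h$ for which the right side exceeds $J(\mu)$ improves on $\mu$. A maximizer of $S_K$ over $\mathcal B_h$ is within $2\epsilon_K$ of the best policy in $\mathcal B_h$. Since $\epsilon_K\to0$ for every $h<1$, the radius is unrestricted. When $1-\gamma\ll h\ll1$, each factor $e$ of accuracy asymptotically costs about $2h/(1-\gamma)$ orders.

### 3.2 The number of orders

Theorem 2 places a transition at $K=2Hh$ for the hardest policies in a ball. For corrections that reweight trajectories we can say more. There is a sharp transition for each individual pair of action distributions, and below it no correction is appreciably better than the constant estimate $0$.

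Let $p\neq q$ be positive probability vectors on $\mathcal A$. Suppose $\pi(\cdot|x)=p$ and $\mu(\cdot|x)=q$ at every state, and write $\rho_a=p_a/q_a$. A *$K$-step weight* is a sum of real functions, each depending on at most $K$ of the actions $a_1,\dots,a_H$. This includes every sum of functions of at most $K$ ratios. Define

$$\mathrm{bias}_K=\inf_w\ \sup_{G:\mathcal A^H\to[-1,1]}\big|\mathbb E_q[wG]-\mathbb E_p[G]\big|=\inf_w\ \mathbb E_q|w-W_H|,$$

where $w$ ranges over $K$-step weights. Every such $G$ is the return of a tree MDP.

The map $b\mapsto\mathbb E_q\min\{\sqrt\rho/b,2\}$ is continuous, falls from $2$ to $0$, and is strictly decreasing wherever it is below $2$. Let $b$ be the point where it equals $1$, and set

$$\beta_a=\min\{\sqrt{\rho_a}/b,\,2\}-1,\qquad d(p,q)=2\,\mathbb E_p\Big[\frac{\beta}{1+\beta}\Big]. \tag{4}$$

**Theorem 4.** (proved in Appendix D) *Let $D=H\,d(p,q)$. For every integer $K\ge1$,*
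$$\mathrm{bias}_K\ge1-\frac{63D}{(D-K)^2}\quad\text{if }K<D,\qquad\qquad\mathrm{bias}_K\le\exp\Big(-\frac{(K-D)^2}{4K}\Big)\quad\text{if }K\ge D.$$

The bias therefore drops from nearly $1$ to nearly $0$ in a window of width $O(\sqrt D)$ around $K=D$.

**One order per nat.** If $\max_a\rho_a\le4(1-h(p,q))$, then $b=\sum_a\sqrt{p_aq_a}$ and $d(p,q)=2h(p,q)$ exactly. As the ratios tend to $1$ uniformly, both $2h(p,q)$ and $\mathrm{KL}(p\|q)$ equal $(1+o(1))\,\mathbb E_q(\rho-1)^2/2$. Hence

$$D=(1+o(1))\ \mathrm{KL}\big(p^{\otimes H}\,\|\,q^{\otimes H}\big).$$

**Relation to the sample size.** When the log-ratio is concentrated, importance sampling needs about $e^{\mathrm{KL}}$ samples (Chatterjee and Diaconis, 2018). For any number $N$ of trajectories, the empirical estimates using $w$ and using $W_H$ differ by at most $\mathbb E_q|w-W_H|$ in mean absolute value. So for small policy changes in this setting, about $\log N$ orders reach as far from $\mu$ as importance sampling does with $N$ trajectories, and substantially fewer orders do not.

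## 4. Square-root expansion as return-based off-policy evaluation

Let $R$ be the reward vector and $P^\mu$ the transition matrix on state-action pairs. Let $\Xi$ be the diagonal matrix with entries $\sqrt{\pi(a|x)/\mu(a|x)}-c$. The $Q(\lambda)$ operator of Harutyunyan et al. (2016) is

$$\mathcal R_\lambda Q=Q+(I-\gamma\lambda P^\mu)^{-1}(R+\gamma P^\pi Q-Q).$$

Given $\pi\in\mathcal B_h$, take $\lambda=1-h$. Start from $Q_{-2}=Q_{-1}=0$ and iterate

$$Q_j=\mathcal R_\lambda Q_{j-1}-\gamma(I-\gamma\lambda P^\mu)^{-1}P^\mu\,\Xi^2\,(Q_{j-1}-Q_{j-2}). \tag{5}$$

This is $Q(\lambda)$ with one momentum term. Its trace is constant, so a single iteration never multiplies ratios from different time steps.

**Theorem 5.** (proved in Appendix E) *Let $\kappa_0=\sqrt{\gamma h/(1-\gamma+\gamma h)}$. For every MDP and every $\pi\in\mathcal B_h$, the iterates (5) converge to $Q^\pi$, and*
$$(1-\gamma)\|Q_j-Q_{j-1}\|_\infty\le2j\,\kappa_0^{\,j}\qquad(j\ge2).$$
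*For $K\ge1$, put $\theta=\big(1+\frac K{K+1}\cdot\frac{1-\gamma}{\gamma h}\big)^{-1}$ and $\bar Q_K=(1-\theta)\sum_{j=0}^K\theta^{K-j}Q_j$. Then*
$$(1-\gamma)\|\bar Q_K-Q^\pi\|_\infty\le2(K+1)\,\kappa_0^{K+1}.$$

**Comparison with other operators.** Suppose we apply $Q(\lambda)$ $K$ times, where the initial point, trace parameters, step sizes and averaging weights do not depend on $\pi$. The result is a surrogate of order $K$. By Theorem 3, no such scheme has a better worst-case rate than (5) when $\gamma(1-h)\ge1/2$.

Retrace (Munos et al., 2016) multiplies truncated ratios, so it has unbounded order. If the total variation distance is $\tau$ at every state, its contraction modulus is $\gamma\tau/(1-\gamma+\gamma\tau)$. For balanced policy changes, $\tau$ is about $\sqrt h$. With $\gamma=0.99$, $\mu=(0.5,0.5)$ and $\pi=(0.6,0.4)$, this modulus is $0.91$, while $\kappa_0=0.71$.

## 5. Discussion and conclusion

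The notion of order, and its link to iterated off-policy operators, are due to Tang et al. (2020). Tomczak et al. (2019) viewed policy surrogates as approximations of importance sampling, and Farias et al. (2022) developed a related expansion for experiments with Markovian interference. Recent multi-step and higher-order surrogates come with upper bounds in the maximal total variation distance (Yoon et al., 2026; Liu and Xiong, 2026). The convergence condition of Ok et al. (2026) for a new variant of $Q(\lambda)$ still has radius at most $(1-\gamma)/(\gamma\lambda)$. Trivedi et al. (2026) use square-root ratios and Hellinger trust regions in a first-order surrogate. We know of no earlier work that identifies the optimal rate in $K$ or the location of the threshold.

Several tools come from other fields:

- Truncating a product of amplitudes at low degree is a technique from quantum query algorithms (van Dam, 1998; Cleve et al., 2009).
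- The damping in (2) is the classical optimal linear method for bounded analytic functions (Babenko, 1958).
- Appendix B uses Krawtchouk polynomials, the polynomial method (Nisan and Szegedy, 1994), and a lifting step in the spirit of Sherstov (2011). Functions without low-degree Fourier coefficients are studied as tail spaces by Mendel and Naor (2014) and Eskenazis and Ivanisvili (2020).
- The use of bounded analytic functions in Appendix D is inspired by work on population recovery (Polyanskiy et al., 2017).

Our theorems concern worst-case bias under a constraint imposed at every state. We do not optimize variance, and we report no experiments. For arbitrary nonlinear surrogates below the threshold, we prove an error of at least $1/(100K^{3/2})$. The stronger conclusion that the error is nearly maximal is proved only for trajectory weights.

In summary, the convergence radius of the Taylor expansion can be removed by expanding square roots of the ratios. The resulting surrogates attain the best possible exponential rate on Hellinger trust regions of every size.

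## Appendix A. Proof of Theorem 1

**Lemma 1.** *For each $s\ge1$ there is a probability measure $\nu_s$ on $[-\pi,\pi]$ with the following property. If $F(z)=\sum_jF_jz^j$ is analytic in a neighborhood of $\{|z|\le s\}$ and $k\ge1$, then*
$$F(1)-\sum_{j<k}\big(1-s^{-2(k-j)}\big)F_j=s^{-k}\int F(se^{i\varphi})e^{-ik\varphi}\,\nu_s(d\varphi).$$

*Proof.* Let $\nu_s$ be the Poisson kernel with Fourier coefficients $s^{-|l|}$. For $s=1$ this is the point mass at $0$. The right side equals
$$\sum_jF_js^{j-k-|j-k|}=\sum_{j\ge k}F_j+\sum_{j<k}s^{-2(k-j)}F_j,$$
which is the left side. ∎

Now let $|z|=s\ge1$, and put $c_x=\sum_a\sqrt{\pi(a|x)\mu(a|x)}\ge c$. Condition on the history up to $x_t=x$. Then $\xi_t$ has mean $c_x-c$ and second moment $1-2cc_x+c^2$. Hence

$$\mathbb E_\mu\big[|c+z\xi_t|^2\,\big|\,\text{history}\big]=c^2+s^2(1-c^2)-2c(c_x-c)(s^2-\operatorname{Re}z)\le1-h+hs^2,$$

because $s^2\ge s\ge\operatorname{Re}z$. Applying this for $t=n,\dots,1$ gives

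$$\mathbb E_\mu\prod_{t=1}^n|c+z\xi_t|^2\le(1-h+hs^2)^n. \tag{6}$$

Apply Lemma 1 with $k=K+1$ to the polynomial (1). Taking absolute values and expectations, and using (6), proves the theorem. ∎

## Appendix B. Proof of Theorem 2

For a fixed trajectory, each monomial of $w_{H,K}$ depends on $\pi$ at no more than $K$ states. So $S(\pi)=\mathbb E_\mu[w_{H,K}G]$ has order $K$. Theorem 1 with the optimal $s$ gives the upper bound.

For the lower bound, we first construct a bounded function that low orders cannot detect. We then encode this function in the policy, so that knowing the MDP does not help the surrogate.

### B.1 A bounded function with no low-order terms

Let $\mathbb E_\delta$ denote expectation over independent signs with mean $\delta$. For $|\vartheta|\le\pi/4$, the sign distribution with mean $\sin2\vartheta$ has probabilities $(\cos\vartheta\pm\sin\vartheta)^2/2$. Its divergence $h(\cdot,\cdot)$ from the uniform distribution is $\sin^2\vartheta$. Call $\delta=\sin2\vartheta$ *admissible* if $\sin^2\vartheta\le h$.

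**Lemma 2.** *For integers $1\le k\le n$, there are a function $f:\{\pm1\}^n\to[-1,1]$ and an admissible $\delta$ such that:*

1. *under the uniform distribution, $f$ is orthogonal to every polynomial of degree less than $k$;*
2. $\mathbb E_\delta f\ge\Lambda(n,k)/(7\sqrt k)$;
3. $\mathbb E_{-\delta}f=(-1)^k\,\mathbb E_\delta f$.

*Proof.* Let $N=2n$. On homogeneous polynomials of degree $N$ in $(u,v)$, use the inner product in which $e_j=\binom Nj^{1/2}u^{N-j}v^j$, for $0\le j\le N$, are orthonormal. This is the inner product of symmetric tensors, so it is invariant under orthogonal changes of variables. Therefore

$$\Psi(u,v):=\binom Nk^{1/2}\Big(\frac{u+v}{\sqrt2}\Big)^{N-k}\Big(\frac{u-v}{\sqrt2}\Big)^k=\sum_j\psi_je_j\qquad\text{satisfies}\qquad\sum_j\psi_j^2=1.$$

*The coefficients are small.* Let $\mathcal D=v\partial_u+u\partial_v$. Then $\mathcal D\Psi=(N-2k)\Psi$. Also $\mathcal De_j=m_je_{j+1}+m_{j-1}e_{j-1}$, where $m_j=\sqrt{(j+1)(N-j)}\le(N+1)/2$. Thus

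$$N-2k=2\sum_jm_j\psi_j\psi_{j+1}\le(N+1)\sum_j|\psi_j\psi_{j+1}|.$$

Extend $\psi$ by zero to all integers. We obtain

$$\sum_j\big(|\psi_{j+1}|-|\psi_j|\big)^2=2-2\sum_j|\psi_j\psi_{j+1}|\le\frac{2(2k+1)}{N+1}\le\frac{3k}n.$$

By Cauchy–Schwarz, for every $i$,

$$2\psi_i^2\le\sum_j|\psi_{j+1}^2-\psi_j^2|\le2\sqrt{3k/n}. \tag{7}$$

*The function.* For $y\in\{\pm1\}^n$ with exactly $j$ negative entries, set
$$f_0(y)=\psi_{2j}\binom{2n}{2j}^{1/2}\Big/\binom nj.$$
The sequence $\omega_m=4^{-m}\binom{2m}m$ is decreasing, and $\omega_n\ge1/(2\sqrt n)$. Hence
$$\binom nj^2\Big/\binom{2n}{2j}=\frac{\omega_j\omega_{n-j}}{\omega_n}\ge\frac1{2\sqrt n}.$$
With (7), this gives $f_0^2\le2\sqrt{3k}\le4\sqrt k$. So $f=f_0/(2k^{1/4})$ takes values in $[-1,1]$.

*Its expectation.* Put $u=(\cos\vartheta+\sin\vartheta)/\sqrt2$, $v=(\cos\vartheta-\sin\vartheta)/\sqrt2$ and $\delta=\sin2\vartheta$. Then

$$\begin{aligned}\mathbb E_\delta f_0&=\sum_j\psi_{2j}\,e_{2j}(u,v)=\frac{\Psi(u,v)+\Psi(u,-v)}2\\&=\frac12\binom Nk^{1/2}\big(\cos^{N-k}\vartheta\,\sin^k\vartheta+\sin^{N-k}\vartheta\,\cos^k\vartheta\big).\end{aligned} \tag{8}$$

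Since $N$ is even, this proves item 3. Since $N-k\ge k$, the polynomial $\delta\mapsto\mathbb E_\delta f$ vanishes to order at least $k$ at $0$. Its coefficient of $\delta^l$ is the sum of the degree-$l$ Fourier coefficients of $f$. These coefficients are all equal because $f$ is symmetric. This proves item 1.

For item 2, let $h'=\min\{h,k/N\}\le1/2$, and choose $\vartheta\ge0$ with $\sin^2\vartheta=h'$. We use the standard estimate (MacWilliams and Sloane, 1977, Chapter 10)
$$\binom Nk\Big(\frac kN\Big)^k\Big(1-\frac kN\Big)^{N-k}\ge\frac1{\sqrt{8k(1-k/N)}}\ge\frac1{\sqrt{8k}}.$$
Dropping the second term in (8) gives

$$\mathbb E_\delta f\ge\frac1{4k^{1/4}}\Big[\binom Nkh'^k(1-h')^{N-k}\Big]^{1/2}\ge\frac{e^{-n\,\mathrm{kl}(k/N\|h')}}{4\cdot8^{1/4}\sqrt k}\ge\frac{\Lambda(n,k)}{7\sqrt k}.\qquad∎$$

### B.2 Lower bound for arbitrary surrogates

Let $k=K+1\le H$, $n_2=\lfloor H/k\rfloor\ge1$ and $n_1=H-n_2$. Then $n_1\ge HK/k\ge K$. Apply Lemma 2 to $(n_1,K)$ to obtain $(f_1,\delta_1)$. Apply it to $(n_2,1)$ to obtain $(f_2,\delta_2)$.

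The MDP is the binary tree of action histories, with actions $\pm1$ and uniform $\mu$. Its return is $f_2(a_{n_1+1},\dots,a_H)$.

We use policies indexed by signs $\sigma=(\sigma_t)_{t\le n_1}$ and $\ell=(\ell_y)_{y\in\{\pm1\}^{n_1}}$:

- At step $t\le n_1$, the action has mean $\delta_1\sigma_t$.
- If the first $n_1$ actions were $y$, every later action has mean $\delta_2\ell_y$.

These policies belong to $\mathcal B_h$. Let $P_\sigma$ be the law of the first $n_1$ actions. By item 3 of Lemma 2,

$$J(\sigma,\ell)=\alpha\sum_yP_\sigma(y)\,\ell_y,\qquad\alpha=\mathbb E_{\delta_2}f_2.$$

Let $S$ have order $K$ and error at most $\epsilon$ on $\mathcal B_h$. The policy at each state depends on a single sign. So on our family, $S$ is a multilinear polynomial of degree at most $K$ in $(\sigma,\ell)$. Write the part of it that is linear in $\ell$ as $\sum_yS_y(\sigma)\ell_y$. Each $S_y$ has degree at most $K-1$.

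Fix $\sigma$. By multilinearity, $|J-S|\le\epsilon$ also holds when the entries of $\ell$ range over $[-1,1]$. Substitute $\ell_y=\zeta f_1(\sigma y)$, where $\sigma y$ is the coordinatewise product. This gives a polynomial in $\zeta$ of degree at most $K$ that is bounded by $\epsilon$ on $[-1,1]$. By Bernstein's inequality, its derivative at $0$ has absolute value at most $K\epsilon$:

$$\Big|\alpha\sum_yP_\sigma(y)f_1(\sigma y)-\sum_yS_y(\sigma)f_1(\sigma y)\Big|\le K\epsilon.$$

The first sum equals $\mathbb E_{\delta_1}f_1$ for every $\sigma$. The second has mean zero for uniform $\sigma$, by item 1 of Lemma 2. Averaging over $\sigma$ and using item 2 gives

$$\epsilon\ge\frac{\Lambda(n_1,K)\,\Lambda(n_2,1)}{49\,K^{3/2}}. \tag{9}$$

By (3), $\Lambda$ is nondecreasing in its first argument, and $\Lambda(tn,tk)=\Lambda(n,k)^t$ for $t>0$. Therefore $\Lambda(n_1,K)\ge\Lambda(H,k)^{K/k}$.

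The minimizer $s$ for $\Lambda(n_2,1)$ either equals $1$ or satisfies $hs^2/(1-h+hs^2)=1/(2n_2)\le1/2$. In both cases $1-h+hs^2\le2$. Since $H/k<n_2+1$, using the same $s$ gives
$$\Lambda(H,k)^{1/k}=\Lambda(H/k,1)\le2\Lambda(n_2,1).$$
Substituting both estimates into (9) gives $\epsilon\ge\Lambda(H,k)/(98K^{3/2})$. ∎

## Appendix C. Proof of Theorem 3

Write $k=K+1\ge2$ and $g(s)=\gamma(1-h+hs^2)$.

**Upper bound.** Given any $s_0\ge1$ with $g(s_0)\le1$, define $s\ge1$ by $s^2=1+(1-1/k)(s_0^2-1)$. The function $g$ is increasing and affine in $s^2$, with $g(1)=\gamma$. Also $s^2\ge(1-1/k)s_0^2$ and $(1-1/k)^{-k/2}\le2$. Hence

$$g(s)\le g(s_0),\qquad1-g(s)\ge\frac{1-\gamma}k,\qquad s^{-k}\le2s_0^{-k}. \tag{10}$$

In the three cases defining $\kappa$, take $s_0^2$ to be
$$\frac{1-\gamma+\gamma h}{\gamma h},\qquad\frac{1-h}h,\qquad1,$$
respectively. In each case $s_0\ge1$, $g(s_0)\le1$ and $g(s_0)/s_0=\kappa$. Define

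$$S_K(\pi)=(1-\gamma)\sum_{n\le K}\gamma^n\,\mathbb E_\mu[W_nr_n]+(1-\gamma)\sum_{n>K}\gamma^n\,\mathbb E_\mu[w_{n,K}r_n].$$

In a fixed MDP the $\xi_t$ are bounded. So the sum of the absolute values of the monomials of $w_{n,K}$ grows at most polynomially in $n$. The series converges absolutely, and grouping its terms by the states they involve shows that $S_K$ has order $K$. By Theorem 1 and (10),

$$|J(\pi)-S_K(\pi)|\le(1-\gamma)s^{-k}\sum_{n\ge k}g(s)^n=\frac{1-\gamma}{1-g(s)}\Big(\frac{g(s)}s\Big)^k\le2k\,\kappa^k.$$

**Lower bound.** Fix an integer $n\ge k$. Let $(x_0,a_0)$ lead to the root of the tree in Appendix B.2 with horizon $n$. Pay zero before time $n$. Pay the return of the tree at time $n$ and at all later times, using absorbing states. The discounted objective is then $\gamma^n$ times the episodic one, so

$$\mathcal E_K^{\rm disc}(\gamma,h)\ge\frac{\gamma^n\Lambda(n,k)}{100\,K^{3/2}}.$$

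If $\gamma(1-h)<1/2$, take $n=k$. By (3), $\gamma^k\Lambda(k,k)=\kappa^k$.

Otherwise, put $n_*=k/\big(2(1-\gamma+\gamma h)\big)\ge k$. The minimizer for $\Lambda(n_*,k)$ is the first value of $s_0$ above, for which $g(s_0)=1$. Thus $\gamma^{n_*}\Lambda(n_*,k)=s_0^{-k}=\kappa^k$. Take $n=\lceil n_*\rceil$. Since $\Lambda$ is nondecreasing in $n$ and $\gamma\ge1/2$, we get $\gamma^n\Lambda(n,k)\ge\kappa^k/2$. ∎

## Appendix D. Proof of Theorem 4

Write $d=d(p,q)$. By (4), $-1<\beta_a\le1$ and $\mathbb E_q\beta=0$. We can write
$$\rho_a=b^2(1+\beta_a)^2+\eta_a,$$
where $\eta_a\ge0$, and $\eta_a=0$ unless $\beta_a=1$. It follows that

$$b^2(1+\mathbb E_q\beta^2)+\mathbb E_q\eta=1,\qquad d=2b^2\,\mathbb E_q\beta^2+\mathbb E_q\eta,\qquad\mathbb E_p\frac{2\beta^2}{(1+\beta)^2}\le d. \tag{11}$$

We have $d>0$ because $p\ne q$, and $d\le1$ because $\beta\le1$.

**Upper bound.** Let $\phi_a(z)=b^2(1+\beta_az)^2+\eta_az$. Then $\phi_a(1)=\rho_a$, while $\phi_a(0)=b^2$ does not depend on $a$. So the coefficient of $z^j$ in $\prod_t\phi_{a_t}(z)$ is a $j$-step weight.

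For $|z|=s\ge1$, use $\mathbb E_q\beta=0$, the identities (11), and $s-1\le(s^2-1)/2$:

$$\mathbb E_q|\phi(z)|\le b^2(1+s^2\,\mathbb E_q\beta^2)+s\,\mathbb E_q\eta\le1+\tfrac d2(s^2-1).$$

Lemma 1 with $k=K+1$, applied to $\prod_t\phi_{a_t}(z)$, now gives $\mathrm{bias}_K\le s^{-K}e^{D(s^2-1)/2}$. Taking $s^2=K/D$ yields

$$\mathrm{bias}_K\le\exp\Big(-\frac12\int_D^K\frac{K-t}t\,dt\Big)\le\exp\Big(-\frac{(K-D)^2}{4K}\Big).$$

**Lower bound.** We construct a return on which every $K$-step weight reports zero. Let
$$B_a(z)=\frac{z+\beta_a}{1+\beta_az},$$
with $B_a\equiv1$ when $\beta_a=1$. Each $B_a$ is analytic in a neighborhood of the closed unit disc and has modulus $1$ on the unit circle. Moreover $\mathbb E_qB(0)=\mathbb E_q\beta=0$.

Let $M=\lceil D\rceil$ and $m=M-K\ge1$. Let $\nu$ be the probability measure on $[-\pi,\pi]$ with density proportional to
$$\Big|\sum_{l=1}^m\sin\Big(\frac{\pi l}{m+1}\Big)e^{il\varphi}\Big|^2.$$
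This is the Fejér–Korovkin kernel. Its Fourier coefficients vanish at frequencies of modulus at least $m$, and $\int\cos\varphi\,d\nu=\cos\frac\pi{m+1}$. Since $\varphi^2\le\frac{\pi^2}2(1-\cos\varphi)$ on $[-\pi,\pi]$,

$$\int\varphi^2\,d\nu\le\frac{\pi^4}{4(m+1)^2}\le\frac{25}{(D-K)^2}. \tag{12}$$

Define

$$G(a_1,\dots,a_H)=\operatorname{Re}\int e^{-i(H-M)\varphi}\prod_{t=1}^HB_{a_t}(e^{i\varphi})\,\nu(d\varphi).$$

Then $|G|\le1$.

*Every $K$-step weight reports zero.* Let $g$ be a real function of at most $K$ of the actions. Each of the other actions contributes a factor $\mathbb E_qB(z)$ to $\mathbb E_q\big[g\prod_tB_{a_t}(z)\big]$. So this analytic function vanishes to order at least $H-K$ at $z=0$. On the unit circle, after multiplication by $e^{-i(H-M)\varphi}$, all its frequencies are at least $M-K=m$. Its integral against $\nu$ is therefore zero. Hence $\mathbb E_q[wG]=0$ for every $K$-step weight $w$.

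*The true value is close to one.* Let $z=e^{i\varphi}$. For $|\beta|<1$, direct calculation gives

$$\frac{B(z)}z-1-(\bar z-z)\frac\beta{1+\beta}=\frac{(\bar z-z)(1-z)\,\beta^2}{(1+\beta)(1+\beta z)}.$$

We have $|\bar z-z|=|1-z||1+z|$. We also have $|1+\beta z|\ge\frac{1+\beta}2|1+z|$, because the difference of the squares is $(1-\beta)^2(1-\cos\varphi)/2$. So the left side above has modulus at most $2\beta^2\varphi^2/(1+\beta)^2$. For $\beta=1$ it equals $-|1-z|^2/2$, and the same bound holds.

Put $U(\varphi)=\mathbb E_pB(z)/z$, so that $|U|\le1$. By (4) and (11),
$$|U(\varphi)-1+id\sin\varphi|\le d\varphi^2.$$
Now $|\varphi-\sin\varphi|\le\varphi^2/2$ and $|e^{-id\varphi}-1+id\varphi|\le d^2\varphi^2/2$. Since $d\le1$, we obtain $|U(\varphi)-e^{-id\varphi}|\le2d\varphi^2$. Both numbers lie in the closed unit disc, so
$$|U(\varphi)^H-e^{-iD\varphi}|\le2D\varphi^2.$$

Finally, using $0\le M-D<1$, the bound (12), and $D>K\ge1$,

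$$\mathbb E_p[G]=\operatorname{Re}\int e^{iM\varphi}U(\varphi)^H\,d\nu\ \ge\ 1-\Big(2D+\frac12\Big)\int\varphi^2\,d\nu\ \ge\ 1-\frac{63D}{(D-K)^2}.$$

Since $\mathbb E_q[wG]=0$, this is a lower bound on $\mathrm{bias}_K$. ∎

## Appendix E. Proof of Theorem 5

Define the vector-valued function

$$\mathcal Q(z)=\sum_{n\ge0}\gamma^n\big(P^\mu(cI+z\Xi)^2\big)^nR.$$

The $(x,a)$ entry of its $n$-th term is $\gamma^n\,\mathbb E_\mu\big[r_n\prod_{t=1}^n(c+z\xi_t)^2\big]$, for trajectories started at $(x,a)$. Let $g$ be as in Appendix C, and put $s_0=1/\kappa_0$, so that $g(s_0)=1$.

By (6), the series converges uniformly on each circle $|z|=s$ with $1\le s<s_0$. By the maximum principle, it also converges uniformly inside that circle. Thus $\mathcal Q$ is analytic for $|z|<s_0$, and

$$\|\mathcal Q(z)\|_\infty\le\frac1{1-g(s)}\qquad\text{for }|z|=s. \tag{13}$$

Moreover, $\mathcal Q(1)=Q^\pi$ and $\mathcal Q(z)=R+\gamma P^\mu(cI+z\Xi)^2\mathcal Q(z)$.

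Let $\widetilde Q_j$ be the sum of the Taylor coefficients of $\mathcal Q$ of degree at most $j$, with $\widetilde Q_{-2}=\widetilde Q_{-1}=0$. Summing coefficients in the last identity gives

$$\widetilde Q_j=R+\gamma P^\mu\big(c^2\widetilde Q_j+2c\,\Xi\widetilde Q_{j-1}+\Xi^2\widetilde Q_{j-2}\big).$$

We have $c^2=\lambda$ and $P^\mu(2c\,\Xi+\Xi^2)=P^\pi-\lambda P^\mu$. Also
$$\mathcal R_\lambda Q=(I-\gamma\lambda P^\mu)^{-1}\big(R+\gamma(P^\pi-\lambda P^\mu)Q\big).$$
So the recursion for $\widetilde Q_j$ is exactly (5), and $\widetilde Q_j=Q_j$. Since $s_0>1$, the partial sums converge to $\mathcal Q(1)=Q^\pi$.

Cauchy's estimate, together with (13) and (10) for $k=j$, gives
$$(1-\gamma)\|Q_j-Q_{j-1}\|_\infty\le\frac{1-\gamma}{1-g(s)}\,s^{-j}\le2j\,\kappa_0^{\,j}.$$

For the last claim, use (10) with $k=K+1$, so that $s^{-2}=\theta$. Summation by parts gives
$$\bar Q_K=\sum_{j=0}^K(1-\theta^{K+1-j})(Q_j-Q_{j-1}).$$
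Lemma 1 and (13) then yield
$$(1-\gamma)\|\bar Q_K-Q^\pi\|_\infty\le\frac{1-\gamma}{1-g(s)}\,s^{-(K+1)}\le2(K+1)\,\kappa_0^{K+1}.\qquad∎$$
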